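# Primal-dual and other averaged splitting algorithms converge with any fixed number of inner proximal gradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the first-order primal-dual algorithm (PDA) and related splitting methods for finite-dimensional convex problems whose proximal subproblems have no closed-form solution. We assume that the function in each such subproblem is the sum of a smooth convex function and a convex function with an available proximal operator. We prove that the subproblem can be replaced by any fixed number of proximal gradient steps, started from the previous output. The steps may be plain, or accelerated with a damped momentum that we specify. No error criterion, correction step, averaging of inner iterates or strong convexity is needed.

The result holds for every splitting scheme with constant linear coefficients and Euclidean proximal steps that is averaged for all convex functions, in all dimensions. If the exact scheme has a fixed point, the whole sequence converges to one, and it does so linearly under a local error bound. The relaxed PDA keeps its usual parameter range, its $\mathcal O(1/N)$ ergodic rate and its linear convergence under calmness. The proof shows that the last inner iterate satisfies the inequality of an exact proximal step up to a telescoping term. For the accelerated steps, the coefficient of this term matches a lower bound for gradient-span methods, up to absolute constants in the prefactor and the exponent. With the undamped FISTA momentum, the over-relaxed PDA can diverge.

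**Keywords** Convex optimization · Saddle point problems · Primal-dual algorithm · Operator splitting · Warm start · Linear convergence

**Mathematics subject classification (2010)** 90C25 · 90C47 · 65K15

## 1 Introduction

This paper concerns inexact splitting methods for convex problems. Our main example is the saddle point problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y), \tag{1}
$$

where $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $K$ is linear, and $f$ and $g$ are proper, lower semicontinuous (l.s.c.) and convex. The PDA of Chambolle and Pock [5], with a relaxation step [8, 14], reads

$$
\begin{cases}
\tilde x^k=\operatorname{prox}_{\tau f}(x^k-\tau K^*y^k),\\
\tilde y^k=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\tilde x^k-x^k)\big),\\
(x^{k+1},y^{k+1})=(1-\rho)(x^k,y^k)+\rho(\tilde x^k,\tilde y^k),
\end{cases} \tag{2}
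$$

where $\tau,\sigma>0$, $\tau\sigma\|K\|^2\le1$ and $\rho\in(0,2)$.

In many models a proximal operator in (2) must itself be computed iteratively. This happens for the fused LASSO and for constrained total variation restoration. In both cases

$$
g=g_0+h, \tag{3}
$$

where $g_0$ is proper, l.s.c. and convex with a simple proximal operator, and $h$ is convex with an $\ell$-Lipschitz gradient, $\ell>0$.

Most convergence results for this situation control the size of the inner errors. Eckstein and Bertsekas [10] and Rasch and Chambolle [25] require the errors to vanish sufficiently fast. Relative criteria, in the tradition of Solodov and Svaiter [30], were developed for splitting methods in [11, 15]. Jiang, Wu, Cai and Zhang [16], whose work is our starting point, combined a relative criterion with a correction step. They obtained convergence of the whole sequence, and a linear rate when the inverse of the KKT mapping is calm. More general relative-error frameworks appear in [1, 21]. Such methods test the inner iterates and modify the outer update. Their analysis does not by itself bound the inner work; see [1, Remark 2.8].

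In the experiments of [16], however, the proposed method uses on average only one or two inner steps per outer iteration. This suggests a simpler method: fix a number $m$, take $m$ inner steps from the previous output, and use the result as if it were exact.

This method is understood in special cases.

- For $m=1$ and $\rho=1$ it is an algorithm of Condat–Vũ type [8, 32].
- Bredies and Sun [4] allow any number of suitable linear iterations when the subproblem is a linear system.
- Liu, Xu and Yin [19], in the closest earlier work, treat nonlinear subproblems with a fixed number of inner steps. They allow nondiagonal preconditioners, which we do not. They require strong convexity of $f$, a coercivity condition and a sufficiently large $m$. Strong convexity is also assumed in [29].
- Chen and Loris [7] allow any fixed number of inner steps in a nested forward-backward method, but average the inner iterates. Sliding methods [17, 18] and related analyses [12, 13] return two points from the inner loop. Function values are estimated at one of them and distances at the other.

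We show that the simple method converges for every $m$, with a single output point and without strong convexity. The reason is an inequality. Let $y$ be the last inner iterate for the subproblem $\operatorname{prox}_{\sigma g}(z)$, started from $y^-$. We prove that

$$
g(y)+\Big\langle \frac{z-y}{\sigma},\,u-y\Big\rangle\le g(u)+\frac{\nu}{2}\Big(\|y^--u\|^2-\|y-u\|^2\Big)\qquad\forall u, \tag{4}
$$

where $\nu\ge0$ depends only on $\sigma$, $\ell$, $m$ and the choice of momentum. For $\nu=0$, (4) characterizes the exact proximal point. Under warm starts the additional terms telescope, however the centers $z$ move. Our results are as follows.

1. Inequality (4) holds for every $m\ge1$, both for proximal gradient steps and for accelerated steps with a damped momentum. In the accelerated case, $m\ge5\sqrt{1+\sigma\ell}$ gives $\sigma\nu\le1$ (Theorem 1).
2. Every averaged splitting scheme, in the sense of Definition 1, remains convergent when any of its proximal steps are replaced by rules satisfying (4). Its parameters are unchanged. Linear convergence under an error bound is also preserved (Theorems 2 and 3).
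3. Both subproblems of (2) can be truncated in this way if $f$ and $g$ have the form (3). The ergodic rate and the linear rate under calmness persist (Theorem 4).
4. Our bound on $\nu$ has the best possible form among gradient-span methods (Proposition 1). Without damping, FISTA can make (2) diverge for $\rho\ge1.6$ and every sufficiently large $m$ (Proposition 2).

Section 2 describes the outer schemes and the inner iterations. Section 3 proves (4) and global convergence, and Section 4 treats linear convergence. Section 5 contains the applications, and Section 6 the two negative results. Section 7 concludes.

## 2 Preliminaries

We first describe the class of outer algorithms and then the inner iterations.

### 2.1 Notations and basic concepts

All spaces are finite-dimensional real inner product spaces. For a proper l.s.c. convex function $g$,

$$
y=\operatorname{prox}_{\sigma g}(z)\iff (z-y)/\sigma\in\partial g(y).
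$$

For problem (1), let $\widehat{\mathcal U}$ be the set of saddle points. It is the zero set of the KKT mapping

$$
R(x,y):=\big(x-\operatorname{prox}_f(x-K^*y),\ y-\operatorname{prox}_g(y+Kx)\big).
$$

As in [16], the *calmness condition* at $u^\infty\in\widehat{\mathcal U}$ with modulus $\theta$ is

$$
\operatorname{dist}(u,\widehat{\mathcal U})\le\theta\|R(u)\|\quad\text{for all }u\text{ near }u^\infty. \tag{5}
$$

A *splitting scheme* consists of spaces $\mathcal W,\mathcal Y_1,\dots,\mathcal Y_p$, step sizes $\sigma_i>0$, and linear maps

$$
z_i(w,y)=B_iw+\sum_{j<i}B_{ij}y_j\in\mathcal Y_i,\qquad F(w,y)\in\mathcal W, \tag{6}
$$

where $y=(y_1,\dots,y_p)$ and no $z_i$ is identically zero. Given proper l.s.c. convex functions $g_i$ on $\mathcal Y_i$, one exact iteration is

$$
y_i=\operatorname{prox}_{\sigma_ig_i}\big(z_i(w,y)\big)\quad(i=1,\dots,p),\qquad Tw=F(w,y). \tag{7}
$$

We denote the vector $y$ in (7) by $Y(w)$. Proximal operators are nonexpansive, so $Y$ and $T$ are Lipschitz continuous, with constants that depend only on the scheme.

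The *$n$-fold copy* of a scheme replaces every space by its $n$th Cartesian power and applies the linear maps componentwise. The functions on $\mathcal Y_i^n$ need not be separable.

**Definition 1** A splitting scheme is *averaged* if there is $\alpha>0$ such that

$$
\|Tw-Tw'\|^2+\alpha\|(w-Tw)-(w'-Tw')\|^2\le\|w-w'\|^2\qquad\forall w,w' \tag{8}
$$

holds for every $n$-fold copy and every choice of proper l.s.c. convex functions.

For standard methods the copies impose no further restriction. For example, a copy of (2) is again (2), with $K$ replaced by $\operatorname{diag}(K,\dots,K)$.

Inequality (8) concerns exact proximal points. The next lemma turns it into an inequality for arbitrary points $y_i$. It uses the multiplier argument of performance estimation; compare [28]. Put

$$
v_i(w,y):=\big(z_i(w,y)-y_i\big)/\sigma_i .
$$

**Lemma 1** *A scheme satisfies Definition 1 with constant $\alpha$ if and only if there are $a_1,\dots,a_p\ge0$ such that*

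$$
\|F(w,y)\|^2+\alpha\|F(w,y)-w\|^2+2\sum_{i=1}^p a_i\langle v_i(w,y),y_i\rangle\le\|w\|^2\qquad\forall w,y. \tag{9}
$$

*Proof* If (9) holds, it also holds for every copy. Apply it to the difference of two exact iterations. Monotonicity of $\partial g_i$ then gives (8).

Conversely, define the quadratic forms

$$
Q_0=\|w\|^2-\|F\|^2-\alpha\|F-w\|^2,\qquad Q_i=2\langle v_i,y_i\rangle\quad(1\le i\le p).
$$

Let $\mathcal C\subset\mathbf R^{p+1}$ be the convex cone of all finite sums of values of $(Q_0,\dots,Q_p)$. Each element of $\mathcal C$ is the value of these forms at a point $(w,y)$ of some copy.

Suppose that $Q_i>0$ at this point for all $i\ge1$. The convex quadratic functions

$$
g_i(u)=\frac{\langle v_i,u\rangle^2}{2\langle v_i,y_i\rangle}
$$

satisfy $\nabla g_i(y_i)=v_i$. For these functions, $Y(w)=y$ and $T0=0$. Thus (8) gives $Q_0\ge0$.

Consequently $\mathcal C$ does not meet the open cone $\{s_0<0,\ s_1>0,\dots,s_p>0\}$. By separation, there are $a_0,\dots,a_p\ge0$, not all zero, such that $a_0Q_0\ge\sum_{i\ge1}a_iQ_i$ everywhere.

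To see that $a_0>0$, it suffices to find a point where $Q_1,\dots,Q_p$ are all positive. Suppose that $Q_1,\dots,Q_{i-1}$ are positive on a nonempty open set of points $(w,y_1,\dots,y_{i-1})$. The linear map $z_i$ is nonzero somewhere in this set, and the choice $y_i=z_i/2$ then makes $Q_i$ positive. Induction gives the required point. Dividing by $a_0$ proves (9). □

### 2.2 Inexact subproblem solution

**Definition 2** Let $\nu\ge0$. A rule $y=S(z;y^-)$ is *$\nu$-proximal* for $(g,\sigma)$ if (4) holds for every center $z$ and every starting point $y^-$.

The exact proximal operator is $0$-proximal. For a function of the form (3), set

$$
q:=\frac1{1+\sigma\ell},\qquad t:=q\sigma .
$$

Starting from $y_{-1}=y_0=y^-$, compute, for $j=0,\dots,m-1$,

$$
\begin{aligned}
\bar y_j&=y_j+\beta_j(y_j-y_{j-1}),\\
y_{j+1}&=\operatorname{prox}_{tg_0}\big(\bar y_j-t\nabla h(\bar y_j)-q(\bar y_j-z)\big),
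\end{aligned} \tag{10}
$$

and return $S(z;y^-):=y_m$. We take $\beta_0=0$ and consider two choices for $j\ge1$:

$$
\text{(a)}\quad\beta_j=0,\qquad\qquad
\text{(b)}\quad\beta_j=\frac{j-1}{j+2}\cdot\frac{1-\sqrt q}{1+\sqrt q}. \tag{11}
$$

Choice (a) is the proximal gradient method. Choice (b) multiplies a common form of the FISTA momentum [3, 31] by Nesterov's momentum for strongly convex functions [24]. Other methods that interpolate between these two regimes are described in [6, 24].

Write $\gamma_j:=(1-q)\beta_j$, and define

$$
r_{-1}=r_0=1,\qquad r_{j+1}=(1-q+\gamma_j)r_j-\gamma_jr_{j-1}. \tag{12}
$$

If $g_0=h=0$, then (10) gives $y_j-z=r_j(y^--z)$.

## 3 An inexact splitting algorithm with a fixed inner budget

We now state the algorithm. We then prove that the inner iterations are $\nu$-proximal and deduce global convergence.

---

**Algorithm 1** A splitting scheme with warm-started inner iterations.

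**0. Initialization.** Take an averaged scheme (6). For each $i$, fix a $\nu_i$-proximal rule $S_i$ for $(g_i,\sigma_i)$. Choose any $w^0$ and $y^{-1}$, and set $k=0$.

**1. Solve the subproblems inexactly.** For $i=1,\dots,p$, compute

$$
y_i^k=S_i\big(z_i(w^k,y^k);\,y_i^{k-1}\big).
$$

**2. Update.** Set $w^{k+1}=F(w^k,y^k)$, increase $k$ by one, and return to step 1.

---

Step 1 is explicit, because $z_i$ involves only the earlier blocks. Some blocks may be evaluated exactly, and different blocks may use different numbers of inner steps.

### 3.1 The proximal inequality

For choice (a), inequality (4) is an elementary discrete analogue of the evolution variational inequality for gradient flows [2]. Choice (b) needs more work. The usual estimates for accelerated methods measure the distance at an auxiliary point, whereas (4) requires the distance and the function value at the same point.

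In this subsection, put

$$
s:=\sqrt q,\qquad\lambda:=1-s,\qquad b_j:=\frac{j-1}{j+2},\qquad \chi:=ms=\frac{m}{\sqrt{1+\sigma\ell}}.
$$

For choice (b) and $j\ge1$, we have $\gamma_j=b_j\lambda^2$ and $\beta_j\le b_j\lambda$.

**Lemma 2** *For choice (b),*

$$
0<r_m\le\exp\Big(-\frac{\chi^2}{8+4\chi}\Big).
$$

*Proof* Let $\varepsilon_j=1-r_j/r_{j-1}$. By (12),

$$
\varepsilon_1=q,\qquad \varepsilon_{j+1}=q+b_j\lambda^2\frac{\varepsilon_j}{1-\varepsilon_j}.
$$

If $0<\varepsilon_j\le s$, then $0<\varepsilon_{j+1}\le s^2+\lambda s=s$. By induction, all $\varepsilon_j$ are well defined and all $r_j$ are positive.

Put $X_j=(j+2)/4$, so that $X_{j+1}=1+b_jX_j$. We claim that $\varepsilon_j\ge qX_j/(1+2sX_j)$. This holds for $j=1$. If it holds for $j$, then $\lambda^2\ge1-2s$ gives

$$
\frac{\varepsilon_{j+1}}q\ge1+\frac{b_j(1-2s)X_j}{1+2sX_j}
\ge\frac{X_{j+1}}{1+2sX_j}\ge\frac{X_{j+1}}{1+2sX_{j+1}}.
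$$

Therefore

$$
-\log r_m\ge\sum_{j=1}^m\varepsilon_j\ge\frac{q\,m(m+5)}{8+4s(m+2)}\ge\frac{qm^2}{8+4sm},
$$

which is the assertion. □

We shall combine the inner inequalities with weights that solve the adjoint of (12). Define

$$
c_{m+1}=0,\quad c_m=1,\quad c_j=(1-q+\gamma_j)c_{j+1}-\gamma_{j+1}c_{j+2}\quad(0\le j<m), \tag{13}
$$

and let $C_j:=c_1+\dots+c_j$, with $C_0=0$. Multiplying (12) by $c_{j+1}$ and summing over $0\le j<m$ gives $r_m=c_0$. Summing (13) over the same range gives $c_0=1-qC_m$. Hence

$$
c_0=r_m,\qquad tC_m=\sigma(1-r_m). \tag{14}
$$

**Lemma 3** *For both choices in (11), the weights $c_1,\dots,c_m$ are positive, and*

$$
\Gamma_j:=C_{j-1}-\gamma_j\beta_jC_j-\gamma_j(1+\beta_j)c_{j+1}\ge0\qquad(1\le j<m).
$$

*Proof* For choice (a), $c_j=(1-q)^{m-j}$ and $\Gamma_j=C_{j-1}$.

For choice (b), write $c_j=\lambda^{m-j}(j+1)e_j$ for $1\le j\le m+1$. We have

$$
\frac{1-q+\gamma_j}{\lambda}=\frac{2j+1+3s}{j+2},\qquad \frac{\gamma_{j+1}}{\lambda^2}=\frac j{j+3}.
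$$

Thus (13) becomes

$$
(j+1)(e_j-e_{j+1})=j(e_{j+1}-e_{j+2})+3s\,e_{j+1}\qquad(1\le j<m).
$$

Since $e_m>e_{m+1}=0$, backward induction gives $e_1>\dots>e_m>0$. This proves positivity.

We have $\Gamma_1=0$, because $\gamma_1=0$. Let $2\le j<m$, and put $b=b_j$ and $E=\lambda^{m-j+1}e_j$. Monotonicity of the $e_i$ yields

$$
\frac{C_{j-1}}E\ge\sum_{i=0}^{j-2}(j-i)\lambda^i,\qquad
\frac{c_j}E=\frac{j+1}{\lambda},\qquad
\frac{c_{j+1}}E\le\frac{j+2}{\lambda^2}.
$$

Use $C_j=C_{j-1}+c_j$, $\gamma_j=b\lambda^2$ and $\beta_j\le b\lambda$. We obtain $\Gamma_j/E\ge P(\lambda)$, where

$$
\begin{aligned}
P(\lambda)&:=(1-b^2\lambda^3)\sum_{i=0}^{j-2}(j-i)\lambda^i-b^2(j+1)\lambda^2-b(1+b\lambda)(j+2)\\
&=1+\sum_{i=1}^{j-2}(j-i)\lambda^i-b^2\sum_{i=1}^{j+1}(j+3-i)\lambda^i .
\end{aligned}
$$

The constant coefficient of $P$ is positive. For $1\le i\le j-2$, the coefficient of $\lambda^i$ is $(1-b^2)(j-i)-3b^2$, which decreases with $i$. The remaining coefficients are negative. Hence the coefficients are nonnegative up to some index $i_0$ and negative afterwards. Since $0<\lambda<1$, it follows that $P(\lambda)\ge\lambda^{i_0}P(1)$. Finally,

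$$
P(1)=\frac{j(j-1)}2-\frac{b^2(j+1)(j+4)}2=\frac{(j-1)(5j+4)}{2(j+2)^2}>0 .
$$

Thus $\Gamma_j\ge0$. □

**Theorem 1** *Let $g$ have the form (3), and let $\sigma>0$ and $m\ge1$. For either choice in (11), the rule (10) is $\nu$-proximal with*

$$
\nu=\frac{r_m}{\sigma(1-r_m)}. \tag{15}
$$

*For choice (a), $\nu\le\ell/m$. For choice (b),*

$$
\sigma\nu\le\Big[\exp\Big(\frac{\chi^2}{8+4\chi}\Big)-1\Big]^{-1}\le\frac{35}{\chi^2}\,e^{-\chi/16}. \tag{16}
$$

*In particular, choice (b) gives $\sigma\nu\le1$ whenever $m\ge5\sqrt{1+\sigma\ell}$.*

*Proof* Let $\Phi(y)=g(y)+\|y-z\|^2/(2\sigma)$. Its smooth part $\psi=h+\|\cdot-z\|^2/(2\sigma)$ is $1/\sigma$-strongly convex and has a $1/t$-Lipschitz gradient. For $u\in\operatorname{dom}g$ we therefore have

$$
\psi(y_{j+1})-\psi(u)\le\langle\nabla\psi(\bar y_j),y_{j+1}-u\rangle+\frac{\|y_{j+1}-\bar y_j\|^2}{2t}-\frac{\|\bar y_j-u\|^2}{2\sigma}.
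$$

Moreover, $(\bar y_j-y_{j+1})/t-\nabla\psi(\bar y_j)\in\partial g_0(y_{j+1})$. Adding the corresponding subgradient inequality gives the standard estimate

$$
2t\big(\Phi(y_{j+1})-\Phi(u)\big)+\|y_{j+1}-u\|^2\le(1-q)\|\bar y_j-u\|^2 . \tag{17}
$$

Fix $u\in\operatorname{dom}g$, and write

$$
\Phi_j=\Phi(y_j)-\Phi(u),\qquad D_j=\|y_j-u\|^2,\qquad d_j=\|y_j-y_{j-1}\|^2 .
$$

The numbers $\Phi_j$ are finite for $j\ge1$. Since

$$
\|\bar y_j-u\|^2=(1+\beta_j)D_j-\beta_jD_{j-1}+\beta_j(1+\beta_j)d_j,
$$

estimate (17) gives, for $0\le j<m$,

$$
2t\Phi_{j+1}+D_{j+1}\le(1-q+\gamma_j)D_j-\gamma_jD_{j-1}+\gamma_j(1+\beta_j)d_j . \tag{18}
$$

Applying (17) with $y_j$ in place of $u$ gives, for $1\le j<m$,

$$
2t(\Phi_{j+1}-\Phi_j)+d_{j+1}\le\gamma_j\beta_jd_j . \tag{19}
$$

Multiply (18) by $c_{j+1}$ and (19) by $C_j$, and add all these inequalities. The multipliers are positive by Lemma 3. The terms $D_1,\dots,D_{m-1}$ cancel by (13), and the terms $\Phi_1,\dots,\Phi_{m-1}$ cancel by the definition of $C_j$. What remains is

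$$
2tC_m\Phi_m+D_m+C_{m-1}d_m+\sum_{j=1}^{m-1}\Gamma_jd_j\le c_0D_0 .
$$

Lemma 3 and (14) now give

$$
2\sigma(1-r_m)\Phi_m+D_m\le r_mD_0 .
$$

For both choices $0<r_m<1$, so this is equivalent to

$$
\Phi_m+\frac{D_m}{2\sigma}\le\frac\nu2(D_0-D_m).
$$

The left side equals $g(y_m)-g(u)+\langle(z-y_m)/\sigma,\,u-y_m\rangle$. This proves (4).

For choice (a), $1/r_m=(1+1/(\sigma\ell))^m\ge1+m/(\sigma\ell)$, so $\nu\le\ell/m$.

For choice (b), the first bound in (16) is Lemma 2. Put $A=\chi^2/(8+4\chi)$. We have $e^A-1\ge Ae^{A/2}$ and $A/2\ge(\chi-2)/8$. Hence

$$
\sigma\nu\le\chi^{-2}(8+4\chi)e^{1/4-\chi/8}.
$$

The maximum of $(8+4\chi)e^{1/4-\chi/16}$ is $64e^{-5/8}<35$, which gives the second bound. If $\chi\ge5$, then $A\ge25/28>\log2$, and so $\sigma\nu\le1$. □

### 3.2 Global convergence

From now on, the exact map $T$ is assumed to have a fixed point. Let $\bar\nu>0$ be an upper bound for $\nu_1,\dots,\nu_p$. We measure the error of the warm start by

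$$
\delta_k:=\|y^{k-1}-Y(w^k)\| .
$$

The next lemma adds the telescoping terms of (4) to the distance function of the outer scheme. This is the interconnection principle for dissipative systems [33].

**Lemma 4** *There is $M\ge1$, depending only on the scheme and on $\bar\nu$, with the following property. For every $\hat w\in\operatorname{Fix}T$ there are numbers $\mathcal E_k(\hat w)$ such that the iterates of Algorithm 1 satisfy*

$$
M^{-1}\big(\|w^k-\hat w\|^2+\delta_k^2\big)\le\mathcal E_k(\hat w)\le M\big(\|w^k-\hat w\|^2+\delta_k^2\big), \tag{20}
$$

$$
\mathcal E_{k+1}(\hat w)\le\mathcal E_k(\hat w)-M^{-1}\big(\|w^{k+1}-w^k\|^2+\|Tw^k-w^k\|^2+\delta_k^2\big). \tag{21}
$$

*Proof* Let $y=S(z;y^-)$ be the output of a $\nu$-proximal rule, and put $v=(z-y)/\sigma$. If $\hat v\in\partial g(\hat y)$, then (4) with $u=\hat y$ and the subgradient inequality at $\hat y$ give

$$
2\langle v-\hat v,y-\hat y\rangle\ge\nu\big(\|y-\hat y\|^2-\|y^--\hat y\|^2\big). \tag{22}
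$$

We use (22) twice.

First, take $\hat y=Y(\hat w)$ and $\hat v_i=v_i(\hat w,\hat y)\in\partial g_i(\hat y_i)$. Define

$$
V_k:=\|w^k-\hat w\|^2+\sum_{i=1}^p a_i\nu_i\|y_i^{k-1}-\hat y_i\|^2 .
$$

Apply (9) to $(w^k-\hat w,\ y^k-\hat y)$ and use (22) in each block. This gives

$$
V_{k+1}\le V_k-\alpha\|w^{k+1}-w^k\|^2 . \tag{23}
$$

Second, take $\hat y=y^\star:=\operatorname{prox}_{\sigma g}(z)$ and $\hat v=(z-y^\star)/\sigma$ in (22). We obtain

$$
\|y-y^\star\|^2\le\frac{\sigma\nu}{2+\sigma\nu}\|y^--y^\star\|^2 . \tag{24}
$$

Define $\xi\in(0,1)$ by $\xi^4=\max_i\sigma_i\bar\nu/(2+\sigma_i\bar\nu)$. The exact proximal point with center $z_i(w^k,y^k)$ lies within distance $\sum_{j<i}\|B_{ij}\|\,\|y_j^k-Y_j(w^k)\|$ of $Y_i(w^k)$. Therefore (24) implies

$$
\|y_i^k-Y_i(w^k)\|\le\xi^2\|y_i^{k-1}-Y_i(w^k)\|+2\sum_{j<i}\|B_{ij}\|\,\|y_j^k-Y_j(w^k)\| .
$$

Choose positive numbers $\omega_p,\dots,\omega_1$, in this order, such that

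$$
2\sum_{i>j}\omega_i\|B_{ij}\|\le(1-\xi)\omega_j ,
$$

and define the norm $|y|:=\sum_i\omega_i\|y_i\|$. Put $\Delta_k:=|y^{k-1}-Y(w^k)|$. Summing the blockwise estimates with the weights $\omega_i$ gives

$$
|y^k-Y(w^k)|\le\xi\Delta_k . \tag{25}
$$

Since $Y$ is Lipschitz and $F$ is linear, there is $M_1>0$, depending only on the scheme and $\bar\nu$, such that

$$
\Delta_{k+1}\le\xi\Delta_k+M_1\|w^{k+1}-w^k\|,\qquad \|Tw^k-w^{k+1}\|\le M_1\Delta_k . \tag{26}
$$

By convexity of the square, the first inequality yields

$$
\Delta_{k+1}^2\le\xi\Delta_k^2+\frac{M_1^2}{1-\xi}\|w^{k+1}-w^k\|^2 .
$$

Set $\epsilon=\alpha(1-\xi)/(2M_1^2)$ and $\mathcal E_k(\hat w)=V_k+\epsilon\Delta_k^2$. Together with (23), we get

$$
\mathcal E_{k+1}(\hat w)\le\mathcal E_k(\hat w)-\frac\alpha2\|w^{k+1}-w^k\|^2-\epsilon(1-\xi)\Delta_k^2 .
$$

Now (21) follows from the second inequality in (26) and the equivalence of norms. The bounds (20) follow from the definition of $\mathcal E_k$ and from

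$$
\|y^{k-1}-Y(\hat w)\|\le\delta_k+\|Y(w^k)-Y(\hat w)\| .
$$

None of the constants depends on the functions $g_i$. □

**Theorem 2** *Let the scheme be averaged and let $\operatorname{Fix}T\ne\emptyset$. Then the iterates of Algorithm 1 satisfy $w^k\to w^\infty$ and $y^k\to Y(w^\infty)$ for some $w^\infty\in\operatorname{Fix}T$. Moreover,*

$$
\sum_{k=0}^\infty\|Tw^k-w^k\|^2\le M^2\big(\operatorname{dist}^2(w^0,\operatorname{Fix}T)+\delta_0^2\big). \tag{27}
$$

*In particular, these conclusions hold if each block is either evaluated exactly, or has the form (3) and is treated by a fixed number $m_i\ge1$ of steps (10)–(11).*

*Proof* Sum (21) and use (20) with a fixed point nearest to $w^0$. This gives (27), shows that $\delta_k\to0$, and shows that $\{w^k\}$ is bounded.

Let $w^\infty$ be a cluster point. It is a fixed point, because $T$ is continuous and $Tw^k-w^k\to0$. By (20), $\mathcal E_k(w^\infty)$ tends to zero along a subsequence. By (21), it is nonincreasing. Thus it tends to zero, and $w^k\to w^\infty$. Since $\delta_{k+1}\to0$, we also have $y^k\to Y(w^\infty)$.

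The last assertion follows from Theorem 1. □

## 4 Linear convergence

We next show that an error bound for the exact map $T$ gives a linear rate for Algorithm 1. The number of inner steps need not be related to the constant in the error bound.

**Theorem 3** *In the setting of Theorem 2, suppose that*

$$
\operatorname{dist}(w,\operatorname{Fix}T)\le\kappa\|Tw-w\|\quad\text{for all }w\text{ near }w^\infty. \tag{28}
$$

*Put $\mathcal E_k^*:=\inf\{\mathcal E_k(\hat w):\hat w\in\operatorname{Fix}T\}$. Then the following hold.*

*(i) Whenever $w^k$ satisfies the inequality in (28), and hence for all large $k$,*

$$
\mathcal E_{k+1}^*\le\Big(1-\frac1{M^2(1+\kappa^2)}\Big)\mathcal E_k^* . \tag{29}
$$

*(ii) The sequences $\{w^k\}$ and $\{y^k\}$ converge R-linearly.*

*Proof* By (20) and (28),

$$
\mathcal E_k^*\le M(1+\kappa^2)\big(\|Tw^k-w^k\|^2+\delta_k^2\big).
$$

The decrease in (21) does not depend on $\hat w$. Taking the infimum over $\hat w$ in (21) therefore proves (29).

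Inequality (21) also gives $\|w^{k+1}-w^k\|^2+\delta_k^2\le M\mathcal E_k^*$. Hence the increments of $w^k$ decay geometrically, and summing them shows that $w^k\to w^\infty$ R-linearly. Finally,

$$
\|y^k-Y(w^\infty)\|\le\delta_{k+1}+\|Y(w^{k+1})-Y(w^\infty)\|,
$$

which proves the assertion for $y^k$. □

For the exact scheme, (8) and (28) reduce the squared distance to $\operatorname{Fix}T$ by the factor $1-\alpha/\kappa^2$. Thus (29) has the same order for large $\kappa$.

If choice (b) is used with $m_i=\lceil5\sqrt{1+\sigma_i\ell_i}\,\rceil$, we may take $\bar\nu=\max_i1/\sigma_i$. Then $M$ depends on the scheme alone. The outer bounds (27) and (29) have no further dependence on the constants $\ell_i$, and the inner work per outer iteration does not depend on the final accuracy.

## 5 Applications to some algorithms and models

We apply the preceding results first to (2), then to two models, and finally to other splitting methods.

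### 5.1 The primal-dual algorithm

Let $S_f$ be $\nu_f$-proximal for $(f,\tau)$, and let $S_g$ be $\nu_g$-proximal for $(g,\sigma)$. Each may be an exact proximal operator or a rule from Theorem 1. Write $u^k=(x^k,y^k)$ and $\tilde u^k=(\tilde x^k,\tilde y^k)$. Starting from $\tilde u^{-1}=u^0$, consider

$$
\begin{cases}
\tilde x^k=S_f\big(x^k-\tau K^*y^k;\ \tilde x^{k-1}\big),\\
\tilde y^k=S_g\big(y^k+\sigma K(2\tilde x^k-x^k);\ \tilde y^{k-1}\big),\\
u^{k+1}=(1-\rho)u^k+\rho\tilde u^k .
\end{cases} \tag{30}
$$

Define

$$
G:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix},\qquad J(x,y):=(-K^*y,\,Kx).
$$

The operator $J$ is skew-adjoint, and $G$ is positive semidefinite when $\tau\sigma\|K\|^2\le1$. We write $\|u\|_G^2=\langle u,Gu\rangle$.

**Theorem 4** *Suppose that $\widehat{\mathcal U}\ne\emptyset$, $\tau\sigma\|K\|^2\le1$ and $\rho\in(0,2)$. Then the iterates (30) have the following properties.*

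*(i) The sequences $\{u^k\}$ and $\{\tilde u^k\}$ converge to the same saddle point $u^\infty$.*

*(ii) Let $(X^N,Y^N)=N^{-1}\sum_{k=0}^{N-1}\tilde u^k$. For every $u=(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,*

$$
\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{\rho^{-1}\|u^0-u\|_G^2+\nu_f\|x^0-x\|^2+\nu_g\|y^0-y\|^2}{2N}. \tag{31}
$$

*(iii) If the calmness condition (5) holds at $u^\infty$, both sequences converge R-linearly.*

*Proof* Consider the scheme with state $w\in\mathcal X\times\mathcal Y$, blocks $\tilde u=(\tilde x,\tilde y)$, and maps

$$
z_1=\tau(G^{1/2}w)_1,\qquad z_2=\sigma(G^{1/2}w)_2+2\sigma K\tilde x,\qquad F=(1-\rho)w+\rho G^{1/2}\tilde u .
$$

With $w^k=G^{1/2}u^k$, iteration (30) is Algorithm 1 for this scheme. Direct calculation gives

$$
v:=(v_1,v_2)=G^{1/2}(w-G^{1/2}\tilde u)+J\tilde u . \tag{32}
$$

Since $\langle J\tilde u,\tilde u\rangle=0$, it follows that

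$$
\|F\|^2+\frac{2-\rho}{\rho}\|F-w\|^2+2\rho\langle v,\tilde u\rangle=\|w\|^2 .
$$

By Lemma 1 the scheme is averaged.

A point $\hat u$ is a saddle point exactly when $J\hat u\in\partial f(\hat x)\times\partial g(\hat y)$. Hence (32) shows that $\operatorname{Fix}T=G^{1/2}\widehat{\mathcal U}$, and that $Y(G^{1/2}\hat u)=\hat u$ for $\hat u\in\widehat{\mathcal U}$. Theorem 2 gives $\tilde u^k\to u^\infty\in\widehat{\mathcal U}$. Moreover,

$$
u^{k+1}-u^\infty=(1-\rho)(u^k-u^\infty)+\rho(\tilde u^k-u^\infty), \tag{33}
$$

and $|1-\rho|<1$. This proves (i).

For (ii), put $H_k=\nu_f\|\tilde x^{k-1}-x\|^2+\nu_g\|\tilde y^{k-1}-y\|^2$. Add the inequalities (4) for $f$ and $g$, and use (32). We obtain

$$
\mathcal L(\tilde x^k,y)-\mathcal L(x,\tilde y^k)\le\langle G(u^k-\tilde u^k),\tilde u^k-u\rangle+\tfrac12(H_k-H_{k+1}).
$$

The inner product on the right equals

$$
\frac1{2\rho}\big(\|u^k-u\|_G^2-\|u^{k+1}-u\|_G^2\big)-\frac{2-\rho}2\|u^k-\tilde u^k\|_G^2 .
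$$

Summation over $k$ and Jensen's inequality give (31).

For (iii), let $w$ be near $w^\infty$, so that $\bar u=Y(w)$ is near $u^\infty$. For $\tilde u=\bar u$, the vector $v$ in (32) belongs to $\partial f(\bar x)\times\partial g(\bar y)$. Nonexpansiveness of the proximal operators gives

$$
\|R(\bar u)\|\le\|v-J\bar u\|\le\|G\|^{1/2}\|w-G^{1/2}\bar u\| .
$$

By (5),

$$
\begin{aligned}
\operatorname{dist}(w,\operatorname{Fix}T)&\le\|w-G^{1/2}\bar u\|+\|G\|^{1/2}\operatorname{dist}(\bar u,\widehat{\mathcal U})\\
&\le\frac{1+\theta\|G\|}{\rho}\,\|Tw-w\| .
\end{aligned}
$$

Theorem 3 shows that $\tilde u^k$ converges R-linearly, and (33) gives the same for $u^k$. □

For $\nu_f=\nu_g=0$, (31) is the usual bound for the exact algorithm. The whole effect of truncation on this bound is the last two terms in the numerator, which are controlled by Theorem 1.

### 5.2 Fused LASSO and TV-$\ell_2$ image restoration

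Consider the fused LASSO and the box-constrained anisotropic total variation model

$$
\min_y\ \|Dy\|_1+\mu_1\|y\|_1+\frac{\mu_2}2\|Ay-b\|^2,\qquad
\min_{y\in[0,1]^n}\ \|Dy\|_1+\frac1{2\mu}\|Ay-b\|^2,
$$

where $D$ is a difference operator and $\mu_1,\mu_2,\mu>0$. Both have the form (1), with $K=D^*$ and $f$ the indicator function of the unit $\ell_\infty$ ball.

In both models $g$ has the form (3). The function $h$ is the quadratic term, and the proximal operator of $g_0$ is soft thresholding or projection onto the box. Saddle points exist, and the KKT mappings are piecewise polyhedral. Hence (5) holds at every saddle point by Robinson's theorem [26]; see [16, Section 5].

Theorem 4 therefore gives R-linear convergence for every matrix $A$ and every fixed $m\ge1$, with either choice in (11). The algorithm solves no linear system and evaluates no stopping test.

### 5.3 Other splitting methods

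Definition 1 also covers explicit gradient steps. By a theorem of Moreau [22], the proximal operators are exactly the gradients of convex functions with $1$-Lipschitz gradient. After scaling, a gradient evaluation is therefore a block of (7) that is computed exactly. The inner product of $\mathcal W$ may also be chosen to suit the method.

Theorems 2 and 3 thus apply to the following methods, with any constant parameters for which the cited analyses prove averagedness:

- relaxed Douglas–Rachford splitting [10];
- forward-backward and Davis–Yin splitting [9];
- the Condat–Vũ algorithm [8, 32];
- the resolvent splittings of Ryu [27] and of Malitsky and Tam [20].

In each case, any or all of the proximal steps for functions of the form (3) may be truncated.

## 6 Limits of the inner iterations

We show that the estimate (16) cannot be substantially improved, and that the damping in (11) cannot be dropped.

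### 6.1 A lower bound

Call $S$ an *$m$-step gradient-span rule* if it behaves as follows when $g_0=0$ and $z=y^-=0$. It evaluates $\nabla h$ at most $m$ times, and every query point and the output lie in the span of the earlier gradients. The coefficients may be adaptive. The next proof uses the Chebyshev polynomial technique of Nemirovsky [23].

**Proposition 1** *Suppose that an $m$-step gradient-span rule is $\nu$-proximal for $(h,\sigma)$, for every convex quadratic $h$ on $\mathbf R^{m+1}$ with $\ell$-Lipschitz gradient. Define $\phi>0$ by $\sinh\phi=(\sigma\ell)^{-1/2}$. Then*

$$
\sigma\nu\ge\frac1{\sinh^2((2m+1)\phi)} .
$$

*In particular, if $\sigma\ell\ge1$, then $\sigma\nu\ge e^{-10\chi}/(25\chi^2)$.*

*Proof* For $0\le i\le m$, put

$$
\zeta_i=\cos\frac{i\pi}{2m+1}>0,\qquad \eta_i=\ell\zeta_i^2+\frac1\sigma .
$$

Let $L_i$ be the Lagrange basis polynomials for the nodes $\eta_i$, and set

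$$
\Lambda=\sum_i\frac{|L_i(0)|}{\zeta_i},\qquad \omega_i=\frac{|L_i(0)|}{\Lambda\zeta_i}.
$$

Take $h$ with Hessian $H=\operatorname{diag}(\ell\zeta_i^2)$. Choose its linear term so that $y^\star=\operatorname{prox}_{\sigma h}(0)$ has coordinates $\sqrt{\omega_i}$. Then $\|y^\star\|=1$.

By the span condition, the output $y$ satisfies $y^\star-y=P(H+I/\sigma)y^\star$ for a polynomial $P$ of degree at most $m$ with $P(0)=1$. Inequality (4) with $u=y^\star$ implies

$$
\nu\ge\langle y-y^\star,H(y-y^\star)\rangle=\ell\sum_i\omega_i\zeta_i^2P(\eta_i)^2 .
$$

On the other hand, interpolation and the Cauchy–Schwarz inequality give

$$
1=P(0)\le\Lambda\sum_i\omega_i\zeta_i|P(\eta_i)|\le\Lambda\Big(\sum_i\omega_i\zeta_i^2P(\eta_i)^2\Big)^{1/2}.
$$

Thus $\nu\ge\ell/\Lambda^2$.

Let $\mathsf T$ be the Chebyshev polynomial of degree $2m+1$. The quotient $\mathsf T(\zeta)/\zeta$ is a polynomial of degree $m$ in $\eta=\ell\zeta^2+1/\sigma$. Its value at $\eta_i$ is $(-1)^i/\zeta_i$. The numbers $L_i(0)$ also alternate in sign, so $\Lambda$ is the absolute value of this polynomial at $\eta=0$. At that point $\zeta^2=-\sinh^2\phi$, and hence

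$$
\Lambda=\frac{\sinh((2m+1)\phi)}{\sinh\phi}.
$$

This proves the first bound. If $\sigma\ell\ge1$, then $(2m+1)\phi\le3\sqrt2\,\chi\le5\chi$. The second bound follows from $\sinh(5\chi)\le5\chi e^{5\chi}$. □

Thus a number of steps of order $\sqrt{\sigma\ell}$ is both sufficient and, for gradient-span rules, necessary to obtain (4) with $\sigma\nu\le1$ when $\sigma\ell$ is large.

### 6.2 Divergence without damping

Lemma 2 shows that the damped method has $r_m>0$. For the undamped momentum $\beta_j=(j-1)/(j+2)$, the number $r_m$ can be negative. This can destabilize the outer iteration.

**Proposition 2** *Let $\tau=\sigma=1$. Suppose that the second subproblem in (30) is treated by (10), with momentum coefficients for which $r:=r_m\in(-1,0)$. If*

$$
\frac{2(1+r)}{1-r}<\rho<2,
$$

*then there is a quadratic problem (1), with a unique saddle point and $\|K\|<1$, on which the iterates are unbounded for almost every $u^0$. The first subproblem is solved exactly.*

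*For $\beta_j=(j-1)/(j+2)$ and $\ell=m^2/25-1$, this occurs for every sufficiently large $m$ and every $\rho\in[1.6,2)$.*

*Proof* Take $\mathcal X=\mathbf R$, $\mathcal Y=\mathbf R^2$, and

$$
f=0,\qquad g(y)=h(y)=\frac\ell2y_2^2,\qquad Kx=(\mu x,0),\qquad\mu>0 .
$$

The only saddle point is the origin. The triple $(x^k,y_1^k,\tilde y_1^{k-1})$ obeys a linear recursion whose matrix depends continuously on $\mu$.

First let $\mu=1$ and put $z^k=x^k-y_1^k$. Then

$$
\tilde y_1^k=(1-r)z^k+r\tilde y_1^{k-1},\qquad z^{k+1}=z^k-\rho\tilde y_1^k .
$$

The characteristic polynomial of this two-dimensional recursion is

$$
\zeta^2-\big(1+r-\rho(1-r)\big)\zeta+r .
$$

Its value at $\zeta=-1$ is $2(1+r)-\rho(1-r)<0$. Hence one root is less than $-1$. The other lies in $(0,1)$, since their product is $r$. The third eigenvalue of the full recursion is $1-\rho$.

The unstable eigenvalue is therefore simple, and its left eigenvector is a nonzero linear function of $(z^k,\tilde y_1^{k-1})$. Since $(z^0,\tilde y_1^{-1})=(x^0-y_1^0,\,y_1^0)$, it does not vanish for all starting points. These properties persist for $\mu<1$ close to $1$. The iterates are then unbounded for all $u^0$ outside a hyperplane.

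For the last assertion, $q=25/m^2$, and (12) is Nesterov's scheme with step size $q$ for the function $y^2/2$, started at $1$. Su, Boyd and Candès [31] proved that, as $q\to0$, the difference $r_j-Z(j\sqrt q)$ tends to zero uniformly for bounded $j\sqrt q$. Here $Z$ solves

$$
Z''(t)+\frac3tZ'(t)+Z(t)=0,\qquad Z(0)=1,\quad Z'(0)=0 .
$$

Thus $Z(t)=2J_1(t)/t$, where $J_1$ is the Bessel function of order one. Consequently

$$
r_m\to\frac{2J_1(5)}5=-0.131\ldots<-\frac19 .
$$

For $-1<r<-1/9$ we have $2(1+r)/(1-r)<1.6$, which completes the proof. □

## 7 Conclusions

For a smooth convex function plus a proximable one, a fixed number of warm-started proximal gradient steps satisfies the exact proximal inequality up to a telescoping term. The same is true for accelerated steps with the damped momentum (11). It follows that every averaged splitting scheme with a fixed point remains convergent under this truncation. For the primal-dual algorithm on this class of functions, an error criterion and a correction step are unnecessary for convergence of the whole sequence, for the ergodic rate, and for linear convergence under calmness.

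The analysis uses Euclidean proximal terms and a constant coefficient $\nu$. It does not cover ADMM subproblems with a general matrix in the quadratic term, or inner loops whose length is set by a stopping test. It also leaves open whether undamped FISTA is safe for the unrelaxed case $\rho=1$ of (30).
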